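# Unique Timing and Tacit Delay of Rollover Data Plans When Providers React to Each Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** Once a wireless service provider (WSP) has launched a rollover data plan, its rivals must decide when to follow. Wang and Duan analyzed two WSPs that commit to their dates and found that the smaller one tends to move first. We study their market with $n$ WSPs that observe each other and may upgrade once every $\Delta$ time units. We consider pure subgame-perfect equilibria, generic $\Delta$, and plans whose loss of overage revenue is not mild.

If adjacent market shares differ by more than an explicit ratio, the equilibrium is unique, and WSPs upgrade in increasing order of size. We then let the two largest shares be close, while the others stay separated from each other and from this pair. For small $\Delta$, the sign of one integral decides between two regimes. In the first, the outcome remains unique. In the second, the maximal equilibrium delay of the $j$-th WSP below the pair has exact order $\Delta^{2^{-j}}$, provided that this WSP is not due at the launch.

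In regular large markets of the second kind, with $n\Delta\to0$ and $\log\log(1/\Delta)=o(n)$, we obtain a folk theorem. Every schedule for the smallest $(1-\varepsilon)n$ WSPs that finishes on time and leaves none of them worse off is played exactly in some equilibrium. In these markets, changing one share by a factor $1+O(1/n)$ turns a unique equilibrium into equilibria with non-vanishing delays and arbitrary orders among a positive fraction of the WSPs.

## 1 Introduction

A rollover data plan lets a user carry unused quota into the next month. A WSP that offers it gives up overage charges from its own subscribers, and gains new users and users of WSPs that have not yet upgraded. The loss grows with the WSP's market share, so small WSPs have the strongest reason to move early. Wang and Duan [1] made this precise for two WSPs that fix their upgrade times in advance. They found a similar pattern numerically for three asymmetric WSPs.

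In practice, a WSP sees its rivals' announcements and can respond to them. This leads to the question studied here: when many WSPs react to each other, do market shares still determine who upgrades, and when?

Rollover design and pricing have been studied for a monopoly [2] and a duopoly [3], without a choice of upgrade time. In the theory of technology adoption, Reinganum [4] treats firms that commit to dates, and Fudenberg and Tirole [5] show that reaction leads to preemption. They also find late joint adoption, which relies on an adoption lowering the profit flow of the firm that waits. That effect is absent here after the launch. Riordan [6] shows that two asymmetric firms move in order of efficiency. Argenziano and Schmidt-Dengler give a three-firm counterexample to this order [7], and prove that the outcome for any number of identical firms is unique up to relabeling [8]. Christensen and Oliú [9] treat symmetric stochastic preemption with many players. Steg [10] proves that symmetric discrete-time equilibria converge to the preemption equilibrium of [5]. None of these works bounds the equilibrium set for an arbitrary number of asymmetric firms.

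Our constructions borrow three ideas from repeated games: punishment by reversion to an equilibrium [11], rewards drawn from multiplicity near the end of the game [12], and the amplification of very small rewards when deviations have second-order value [13]. In our game, however, each WSP acts only once, and any reward or punishment through rivals' timing reaches all upgraded WSPs alike. The main contributions are the following.

- *Unique timing for separated shares:* If all adjacent shares are separated by an explicit ratio, the pure equilibrium is unique for every $n$ and every generic $\Delta$. Smaller WSPs upgrade earlier, at closed-form dates (Theorem 3.1).
- *A dichotomy with exact exponents:* We drop the separation between the two largest WSPs and keep the others well below them. As $\Delta\to0$, either the outcome stays unique, or the maximal delays of the successively smaller WSPs that are not due at the launch have orders $\Delta^{1/2},\Delta^{1/4},\Delta^{1/8},\dots$. Only a boundary case is excluded (Theorem 4.1).
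- *A folk theorem from one close pair:* In regular large markets of the second kind, with $n\Delta\to0$ and $\log\log(1/\Delta)=o(n)$, the smallest $(1-\varepsilon)n$ WSPs can sustain every mutually acceptable schedule that finishes on time (Theorem 5.1). If the largest WSPs are large enough, the small ones need not be separated. This version requires a positive fraction of WSPs to follow the launch at once, a mild condition against bunching of shares, and randomization off the equilibrium path (Theorem 5.2).

Section 2 formulates the game. Sections 3, 4 and 5 present the three groups of results, and Section 6 concludes. Longer proofs are in the appendices.

## 2 System Model and Problem Formulation

There are $n$ WSPs with shares $\eta_1<\dots<\eta_n$ of the existing heavy users, where $\sum_i\eta_i=1$. There is also a pool of new heavy users of size $\eta_0>0$. A heavy user pays $\mathbb EC_h$ per unit time under the traditional plan and $\mathbb EC_h^r<\mathbb EC_h$ under rollover. Profits are discounted at rate $S>0$.

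No user moves before the plan is launched. We call the launch time $0$, and except in Corollary 3.1 the launcher is WSP 1. From then on, users leave each WSP that has not upgraded at rate $\lambda$, and new users leave the pool at rate $\lambda_0\in(0,\lambda)$. Both flows are divided equally among the upgraded WSPs and stay there. In [1], equal division is specified for new users, and we apply it to switching users too. We assume that
$$\chi=\mathbb EC_h-\tfrac{\lambda+S}{S}\,\mathbb EC_h^r>0,$$
which is the case in which the loss of overage charges is not mild in the sense of [1].

**Table 1: Key notation**

| Symbol | Meaning |
|---|---|
| $\theta_i=n\eta_i$ | size of WSP $i$ relative to the average |
| $\rho=\lambda+S$, $\ \gamma=\lambda-\lambda_0$ | effective discount and growth rates |
| $\mu=\lambda\,\mathbb EC_h^r/(S\chi)$ | weight of switching users |
| $\xi=\lambda_0\eta_0\,\mathbb EC_h^r/(S\chi)$ | weight of new users |
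| $x(u)=n\xi e^{\gamma u}$ | pull of new users at time $u$ |
| $[k]$, $\ A+l$ | $\{1,\dots,k\}$, $\ A\cup\{l\}$ |

Let $A_u$ be the set of WSPs that have upgraded by time $u$. We call it the *state*, and call the other WSPs *holdouts*. A user of an upgraded WSP is worth $\mathbb EC_h^r/S$. So if WSP $i$ upgrades at $T_i$, its profit is
$$R_i=\int_0^{T_i}\eta_i\mathbb EC_he^{-\rho u}du+\frac{\mathbb EC_h^r}{S}\Big[\eta_ie^{-\rho T_i}+\int_{T_i}^\infty e^{-Su}\,\frac{\lambda e^{-\lambda u}\sum_{j\notin A_u}\eta_j+\lambda_0\eta_0e^{-\lambda_0u}}{|A_u|}\,du\Big].\tag{1}$$

Upgrades take place at *dates* $t\in\{0,\Delta,2\Delta,\dots\}$. Put
$$w_t=\int_t^{t+\Delta}e^{-\rho u}du,\qquad x_t=\frac1{w_t}\int_t^{t+\Delta}e^{-\rho u}x(u)\,du=x_0e^{\gamma t}.$$
By (1), the normalized payoff $U_i=\frac n\chi(R_i-\eta_i\mathbb EC_h/\rho)$ is
$$U_i=\sum_{t\ge T_i}w_t\big(p_t(A_t)-\theta_i\big),\qquad p_t(A)=\frac{x_t+\mu\sum_{j\notin A}\theta_j}{|A|}.\tag{2}$$

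We call $p_t(A)$ the *return* and $p_t(A)-\theta_i$ the *margin* of $i$. The return is at least $x_t/n$ and increases with $t$. It falls when a WSP is added to $A$, or when a member is replaced by a larger WSP. For $j\notin A$,
$$|A|\,p_t(A)=(|A|+1)\,p_t(A+j)+\mu\theta_j.\tag{3}$$

The timing game is as follows.

- Players: WSPs $2,\dots,n$, starting from the state $\{1\}$.
- Strategies: at each date, the holdouts observe the past and simultaneously decide whether to upgrade. An upgrade is irreversible.
- Payoffs: given by (2).

An *equilibrium* is a subgame-perfect equilibrium in pure strategies, unless stated otherwise. Since $\rho>\gamma$, the one-shot deviation principle applies. We always exclude the countably many $\Delta$ for which some margin is exactly zero.

The *smallest-first schedule* $\tau$ has $\tau_1=0$, and for $k\ge2$, $\tau_k$ is the first date with $p_t([k])>\theta_k$. These dates are nondecreasing in $k$. They satisfy $\tau_k=T_k^*+O(\Delta)$, where $T_1^*=0$ and
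$$T_k^*=\frac1\gamma\log\max\Big\{1,\ \frac{k\theta_k-\mu\sum_{l>k}\theta_l}{n\xi}\Big\}.\tag{4}$$
For $n=2$, $T_2^*$ is the follower's time in [1].

**Lemma 2.1.** *At any date with $x_t>n\theta_n$, all holdouts upgrade in every equilibrium.*

**Proof:** Upgrading at $t$ guarantees holdout $l$ at least $\sum_{u\ge t}w_u(x_u/n-\theta_l)$, a sum of positive terms. So nobody stays out forever. A WSP that upgrades last, at date $T$, receives exactly the terms with $u\ge T$. Hence $T=t$. ∎

## 3 Timing Equilibrium for Separated Market Shares

We say that gap $k$ is *wide* if
$$\frac{\theta_{k+1}}{\theta_k}>1+\frac{1+\mu}{k}.\tag{5}$$
The *myopic rule* moves from state $A$ at date $t$ to
$$M_t(A)=A\cup\{l\notin A:\ p_t(A\cup[l])>\theta_l\}.\tag{6}$$

The rule adds an initial segment of the holdouts, and each added WSP has a positive margin in $M_t(A)$. Any remaining holdout would have a negative margin on joining $M_t(A)$. The set $M_t(A)$ grows with $t$, and $M_t(A')=M_t(A)$ whenever $A\subseteq A'\subseteq M_t(A)$. Following the rule from $A$ therefore gives the state $M_u(A)$ at each later date $u$.

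**Lemma 3.1.** *Let $j$ be the smallest holdout of $B=M_t(A)$. Then $p_t(B)<(1+\frac{1+\mu}{|B|})\theta_j$. If gap $j$ is wide, then*
$$p_t(B)<\theta_{j+1}\quad\text{whenever $B$ has a member larger than $j$.}\tag{7}$$

**Proof:** Combine $p_t(B+j)<\theta_j$ with (3). If $B$ has a member larger than $j$, then $|B|\ge j$, and (5) gives (7). ∎

**Lemma 3.2.** *Suppose that (7) holds for all states at the dates concerned.*

*(i) If $l\in M_t(A)$ and $t<\tau_l$, then the margin of $l$ in $M_t(A)$ is negative.*

*(ii) $p_t(M_t(A))\le p_t([k])$, where $k=\max\{i:\tau_i\le t\}$.*

*(iii) Let $B$ be the set of WSPs other than a holdout $l$ that have upgraded by date $t$, and let the myopic rule be followed after $t$. The gain to $l$ from upgrading at $t$ is*
$$w_t\big(p_t(B+l)-\theta_l\big)+\sum_{u>t:\ l\notin M_u(B)}w_u\big(p_u(M_u(B+l))-\theta_l\big),\tag{8}$$
*and every term of the sum is negative.*

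**Proof:** (i) If $[l]\subseteq M_t(A)$, the return is at most $p_t([l])<\theta_l$. Otherwise (7) applies with some $j<l$.

(ii) Put $B=M_t(A)$. The claim is clear if $k=1$ or $[k]\subseteq B$. Otherwise $B$ has a smallest holdout $j\le k$. Since $p_t(B+j)<\theta_j<p_t([j])$, the set $B$ has a member $l>j$. If $j=k$, then $p_t(B)\le p_t([k-1]+l)\le p_t([k])$. If $j<k$, then $p_t(B)<\theta_{j+1}\le\theta_k<p_t([k])$.

(iii) Once $l\in M_u(B)$, the two paths coincide, which gives (8). Before that, $p_u(B\cup[l])<\theta_l$. So the term is negative if $[l]\subseteq M_u(B+l)$, and otherwise it is negative by (7). ∎

**Theorem 3.1.** *Suppose that gaps $2,\dots,n-1$ are wide. Then the myopic rule is the unique equilibrium, and its outcome is the smallest-first schedule. If gap 1 is also wide, the rule is the unique equilibrium from every nonempty state.*

**Proof:** If the rule tells $l$ to upgrade, the first term of (8) is positive and the sum is empty. Otherwise all terms are negative. So the rule is an equilibrium.

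By Lemma 2.1, every equilibrium follows the rule at late dates. Suppose that every equilibrium follows it after date $t$, and that some equilibrium moves from $A$ to $B$ at $t$. By (8), every $l\in B\setminus A$ has $p_t(B)>\theta_l$. Also by (8), the smallest holdout $j$ of $B$, if there is one, has $p_t(B+j)<\theta_j$. Thus $M_t(B)=B$.

If some $l\in B\setminus A$ exceeded $j$, then (7) would give $p_t(B)<\theta_l$, a contradiction. So $B\setminus A$ is an initial segment of the holdouts, and $B=M_t(A)$. Backward induction completes the proof. ∎

Uniqueness also tells us when the plan may never appear.

**Corollary 3.1.** *Let all gaps be wide. Suppose that any WSP may launch at any date, and that rivals can respond from the next date. Never launching is an equilibrium outcome if and only if*
$$w_0p_0([1])+\sum_{t>0}w_t\,p_t(M_t([1]))\le\theta_1\,\frac{\mathbb EC_h-\mathbb EC_h^r}{S\chi}.$$

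**Proof:** Compare (1) with the profit $\eta_i\mathbb EC_h/S$ without a launch. WSP $i$ does not gain by launching alone exactly when the displayed inequality holds with $\{i\}$ and $\theta_i$ in place of $[1]$ and $\theta_1$. By Lemma 3.2(ii), the left side is largest for $i=1$. The right side is smallest for $i=1$. ∎

## 4 Timing Equilibrium When the Two Largest WSPs Are Close

We now drop the condition on gap $n-1$. Let $n\ge4$, write $a=n-1$ and $b=n$, and call the other WSPs *small*.

For $i\in\{a,b\}$, let $i'$ be the other member of the pair. Suppose that all small WSPs have upgraded. In continuous time, the gain to $i$ from leading at time $t$ instead of being last is
$$G_i(t)=\int_t^\infty e^{-\rho u}\Big[P_i(u)-\theta_i-\Big(\frac{x(u)}n-\theta_i\Big)^+\Big]du,\tag{9}$$
where $P_i(u)=(x(u)+\mu\theta_{i'})/(n-1)$ while $x(u)<n\theta_{i'}$, and $P_i(u)=x(u)/n$ afterwards. Both integrands are negative before $T_a^*$, and that of $a$ is the larger one throughout. Hence $G_a>G_b$ on $[0,T_a^*]$, and both functions increase strictly there.

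**Assumption A.** Gaps $2,\dots,n-2$ are wide, and there is a time $s\in(0,T_a^*)$ with $x(s)>n\theta_{n-2}$ and $G_a(s)<0$.

In words, upgrading becomes profitable for every small WSP before either large WSP wants to lead. We call the market *contested* if $G_b(T_a^*)>0$, and *uncontested* if $G_b(T_a^*)<0$. In a contested market, $G_b$ has a unique zero $T^P\in(s,T_a^*)$.

For every $n\ge4$, there is an open set of contested markets that satisfy Assumption A and have $T_2^*>0$. To obtain one, take $\theta_b/\theta_a$ near 1, make the other ratios large, and then make $\mu$ and $\xi$ small.

### 4.1 The Race Between the Two Largest WSPs

By waiting, WSP $i\in\{a,b\}$ can guarantee $F_i=\sum_tw_t(x_t/n-\theta_i)^+$. Let $F_i+\hat G_i(t)$ be its payoff from leading alone at date $t$, when $i'$ follows at the first later date with $x_u>n\theta_{i'}$. At dates up to $\tau_a$, we have $\hat G_a>\hat G_b$, both functions increase strictly, and $\hat G_i=G_i+O(\Delta)$.

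In a contested market, let $r$ be the first date with $\hat G_b>0$. In an uncontested market, let $r=\tau_a$. Round $s$ to a date. For small $\Delta$,
$$\begin{gathered}x_s>n\theta_{n-2},\qquad s+\Delta<r-2\Delta,\qquad \hat G_a(s+\Delta)<0,\qquad x_{\tau_a+\Delta}<n\theta_a,\\ \hat G_b(\tau_a)>0\text{ and }\hat G_a(r-2\Delta)>0\text{ if contested},\qquad \hat G_b(\tau_a)<0\text{ if uncontested}.\end{gathered}\tag{10}$$

**Lemma 4.1.** *Assume (10), and let $a$ and $b$ be the only holdouts at date $t$.*

*(i) In every equilibrium, one of them upgrades by $\max(t,r)$, and both upgrade by $\max(t,\tau_b)$.*

*(ii) If $t\le r-2\Delta$, then in every equilibrium $a$ upgrades alone at a date in $[r-2\Delta,r]$, and $b$ upgrades at $\tau_b$. In an uncontested market, $a$ upgrades exactly at $r$.*

*(iii) The two-player game has an equilibrium $\pi^0$ in which, from any earlier start, $a$ leads at $r$. In a contested market it has another equilibrium $\pi^1$ in which $a$ leads at $r-\Delta$.*

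The proof is in Appendix A. The difference of one period between $\pi^0$ and $\pi^1$ is the source of all the delay that we construct.

### 4.2 Sustaining Delay

The *baseline* profile $\sigma$ follows the myopic rule up to date $s$. After $s$, any small holdout upgrades at once, and the pair plays $\pi^1$ if the market is contested and $\pi^0$ otherwise. Let $p_t^*$ and $U_l^*$ be its returns and payoffs from the initial state. Its upgrade dates are $\bar\tau_k=\tau_k$, except that $\bar\tau_a=r-\Delta$ in a contested market.

In a contested market, consider a schedule $T$ with $T_1=0$, $T_k\le s$ for all small $k$, $T_a=r$ and $T_b=\tau_b$. Let $A_t=\{k:T_k\le t\}$. The *trigger profile* for $T$ follows $T$ up to date $s$ and then plays $\pi^0$. After any deviation at a date up to $s$, it switches to $\sigma$.

**Proposition 4.1.** *Let gaps $2,\dots,n-2$ be wide, and assume (10). Then $\sigma$ is an equilibrium. In a trigger profile, no deviation after $s$ is profitable. At a date $t\le s$, WSP $l$ obtains at most $U_l^*$ by failing to upgrade, and at most*
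$$U_l^*+w_t\big(p_t(A_t+l)-\theta_l\big)$$
*by upgrading early.*

**Proof:** Before $\tau_a$, inequality (7) also holds for $j=a$, because the return is then at most $p_t([a])<\theta_a$. So Lemma 3.2 applies at these dates. The myopic rule adds neither $a$ nor $b$ before $\tau_a$, and it adds every small WSP by date $s$.

After $s$, a small holdout has a positive margin, and its action does not affect anybody's later moves. The pair faces the game of Lemma 4.1. Up to $s$, a small WSP cannot gain, by (8). If $a$ or $b$ upgrades by date $s$, it earns negative margins through $s$, followed by the payoff from upgrading at $s+\Delta$ in the two-player game. So $\sigma$ is an equilibrium.

Now let $l$ deviate from a trigger profile at $t\le s$. If $l$ is small, Lemma 3.2(i) and (ii) show that its later margins are negative before $\tau_l$, and at most $p_u^*-\theta_l$ from $\tau_l$ on. The latter numbers are positive, so $l$ earns at most $U_l^*$ after date $t$.

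If $l\in\{a,b\}$, its later margins are negative through $s$. It then earns $F_l+\hat G_l(s+\Delta)<F_l\le U_l^*$. ∎

**Theorem 4.1.** *Fix a market that satisfies Assumption A. There are constants $c,C>0$ such that the following holds for all small $\Delta$.*

- *Uncontested regime: every equilibrium has the smallest-first schedule as its outcome.*
- *Contested regime: every equilibrium has $|T_a-T^P|\le C\Delta$ and $T_b=\tau_b$. For each small WSP $k$ with $T_k^*>0$, every equilibrium has*
$$|T_k-T_k^*|\le C\,\Delta^{2^{-(n-1-k)}}.$$
*Moreover, there is an equilibrium in which, for all these $k$ simultaneously,*
$$T_k-T_k^*\ge c\,\Delta^{2^{-(n-1-k)}}.$$

The proof is in Appendix B. The exponents have a simple origin. A WSP's margin is nearly zero at its own date, so waiting a further time $d$ costs it only about $d^2$. That wait is worth about $d$ to every WSP that has already upgraded. A reward of size $e$ therefore buys a delay of size $\sqrt e$, which becomes the reward for the next smaller WSP.

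*Observation 1:* The limit $\Delta\to0$ can be a poor guide even with few WSPs. In a contested market with seven WSPs and $T_2^*>0$, the date of the first follower is determined only to order $\Delta^{1/16}$.

## 5 Timing Equilibria in Large Markets

Fix $\mu,\xi,\gamma,\rho$ and constants $K>1$, $g>0$. A sequence of markets with $n\to\infty$ is *regular* if the following conditions hold.

- (R1) $\xi+1/K\le\theta_n\le K$, and $\theta_{k+1}-\theta_k\le K/n$ for $k\ge n-n/K$.
- (R2) $\theta_{n-1}/\theta_{n-2}\ge1+3(1+\mu)/n$, and $\theta_n/\theta_{n-1}=1+g(1+\mu)/n$.
- (R3) $n\Delta\to0$ and $\log\log(1/\Delta)=o(n)$.

For example, let $\theta_k$ be proportional to $k^\beta$ for $k\le n-1$, with $\beta>\max\{3(1+\mu),\xi\}$, and define $\theta_n$ by (R2). Then (R1) holds for a suitable $K$, and gaps $1,\dots,n-2$ are wide. Condition (R3) allows periods as short as $\exp(-\exp(\sqrt n))$.

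**Lemma 5.1.** *Assume (R1) and (R2) with $g\le1$, and let $n$ be large. Then a time $s$ as in Assumption A exists. The market is contested if $g<\sqrt2-1$, and uncontested if $g>\sqrt2-1$. In both cases (10) holds if $n\Delta\to0$.*

**Proof:** Measure time by $v=(x(t)-x(T_a^*))/((1+\mu)\theta_a)$. On bounded ranges of $v$, discounting and $dv/dt$ are asymptotically constant, and the spacing of dates is $O(n\Delta)$.

Up to $o(1)$, the levels $n\theta_a$ and $n\theta_b$ are reached at $v=1$ and $v=1+g$, and $n\theta_{n-2}$ is reached by $v=-2$. In units of $(1+\mu)\theta_a/n$, the margins of $a$ and $b$ tend to $v$ and $v-g$ when leading. When both have upgraded, they tend to $v-1$ and $v-1-g$.

Hence, after division by a common positive factor, $G_a$ and $\hat G_a$ converge to $1+2g-v^2$. Likewise $G_b$ and $\hat G_b$ converge to $1-2g-(v-g)^2$. The convergence is locally uniform in $v\le0$, and the first limit exceeds the second by at least $4g$. At $v=0$ the second limit is $1-2g-g^2$, which gives the threshold $\sqrt2-1$. Taking $s$ at $v=-7/4$ gives the remaining claims. ∎

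**Theorem 5.1.** *Consider a regular sequence with $g<\sqrt2-1$ in which gaps $2,\dots,n-2$ are wide. For every small enough $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $n$. Put $m=\lceil(1-\varepsilon)n\rceil$. Let $T_1=0$, and let $T_2,\dots,T_m\le\tau_m$ be any dates such that*
$$U_i(T_1,\dots,T_m,\tau_{m+1},\dots,\tau_n)\ge U_i(\tau)-\delta\qquad(2\le i\le m).\tag{11}$$
*Then there is an equilibrium in which each WSP $i\le m$ upgrades exactly at $T_i$.*

**Corollary 5.1.** *Under the same assumptions there is $h>0$, independent of $n$, such that the conclusion holds for all dates $T_2,\dots,T_m\le\tau_m$ with $|T_i-\tau_i|\le h$. In particular, a positive fraction of the WSPs can be delayed by a time bounded away from zero, and a positive fraction can upgrade in any prescribed order.*

Both proofs are in Appendix C. Some lower bound on $\Delta$ in terms of $n$ is necessary, because by Theorem 4.1 the delays vanish when $\Delta\to0$ with $n$ fixed.

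*Observation 2:* One market share can decide the behavior of the whole industry. In the example above with $g>1$, all gaps are wide for large $n$, and the equilibrium is unique. With $g<\sqrt2-1$ and the same $\Delta$, Theorem 5.1 applies. The two markets differ only by a factor $1+O(1/n)$ in the relative size of the largest WSP.

The last result shows that separation among the small WSPs is not what drives the folk theorem. Put $q=\min(\xi,1)/3$. Since $\theta_k\le2$ for $k\le n/2$, the smallest-first schedule has at least $qn$ upgrades at date 0 when $n$ is large.

**Theorem 5.2.** *Let $L>\xi$ and $L'=\frac5q\big(\frac{2L\rho}{\rho-\gamma}+\mu\big)$. Consider a regular sequence with $g<\sqrt2-1$ and $\theta_n\ge L'$. Suppose that gap $k\le n-2$ is wide whenever $\theta_k\ge L$, and that every interval of length $1/n$ contains $o(n)$ of the sizes, uniformly in the interval. Then the conclusion of Theorem 5.1 holds for schedules that also have at least $qn$ upgrades at date 0. The equilibrium may use randomization off its path.*

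The proof is in Appendix D.

## 6 Conclusion

When WSPs can react to each other, separated market shares determine both the order and the dates of rollover upgrades. In the markets of Sections 4 and 5, a race between the two largest WSPs changes this. The race leaves their timing undetermined by only a few periods, but each smaller WSP takes a square root of that indeterminacy. In a large market, the result is enough to sustain broad tacit agreements to delay.

Several questions remain open. Our uniqueness results and upper bounds concern pure strategies. Condition (11) is shown to be sufficient, and we do not characterize all equilibrium schedules. We also do not treat markets in which three or more of the largest WSPs are close.

## Appendix A: Proof of Lemma 4.1

Once one WSP has upgraded, the other, $i$, follows at the first later date with $x_u>n\theta_i$. A WSP that is not the sole leader earns at most $F_i$.

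(i) Both upgrade by $\max(t,\tau_b)$, by Lemma 2.1. Let $u$ be the first upgrade date, and suppose that $u>\max(t,r)$. Then $u\le\tau_b$.

If $u>\tau_a$, let $a$ upgrade at $u-\Delta$. It earns a positive margin at that date. At every later date it earns a positive margin that is at least its equilibrium flow. This is a profitable deviation.

If $u\le\tau_a$, the market is contested. A WSP $i$ that is not the sole leader obtains $F_i+\hat G_i(u-\Delta)>F_i$ by upgrading at $u-\Delta\ge r$. This is again profitable.

(ii) WSP $b$ never upgrades first, alone or jointly, at a date with $\hat G_b<0$. In an uncontested market this covers all dates up to $r$. So by (i), $a$ leads in every subgame that starts at $r$.

In a contested market it covers all dates up to $r-2\Delta$. At $r-2\Delta$, WSP $a$ can secure more than $F_a$. So in every subgame that starts there, $a$ is the sole leader, at a date no later than $r$.

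In both cases $a$ strictly prefers to wait at earlier dates, by backward induction, because $\hat G_a$ is increasing.

(iii) In an uncontested market, while both are holdouts, let $a$ upgrade at any date from $\tau_a$ on, and $b$ at any date from $\tau_b$ on. WSP $a$ acts optimally given $b$'s date. WSP $b$ loses by leading, since $\hat G_b<0$, and loses by joining before $\tau_b$.

In a contested market, define $\pi^\iota$ for $\iota\in\{0,1\}$ as follows. Nobody moves before $r-\iota\Delta$. From that date on, the designated leader alternates $a,b,a,\dots$, until the first date at or after $\tau_a$ at which $a$ is designated. From then on, the strategies of the previous paragraph are used.

During the alternation, the designated WSP has $\hat G_i>0$ and would become the follower by waiting. The other WSP would lose by joining, because $x_u<n\theta_a$. Before the alternation, $\hat G_b\le0$, and $a$ prefers its later date. So $\pi^\iota$ is an equilibrium. ∎

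## Appendix B: Proof of Theorem 4.1

In this appendix, constants depend only on the market. The symbol $o(1)$ refers to $\Delta\to0$, uniformly over states, dates and equilibria. Fix $s'\in(s,T_a^*)$ with $G_a(s')<0$. Up to $s'$, the profile $\sigma$ coincides with the myopic rule.

**Lemma B.1.** *Fix $s_1<s'$. In every equilibrium of every subgame that starts by time $s_1$, all upgrade dates are within $o(1)$ of those of $\sigma$ in that subgame.*

**Proof:** We use induction on the number $h$ of holdouts, for all $s_1$ at once. If no holdout is small, the claim is immediate or follows from Lemma 4.1(ii).

Otherwise, assume without loss that $s_1>s$, and fix $s_2\in(s_1,s')$. After any upgrade by time $s_2$, the induction hypothesis applies. It also gives payoffs within $o(1)$ of those under $\sigma$.

*Step 1: In a state with $h$ holdouts, neither $a$ nor $b$ upgrades by $s_2$.* Suppose that $l\in\{a,b\}$ does. Under $\sigma$, its later margins would be negative up to $s'$, by Lemma 3.2(i). So it earns at most $F_l+G_l(s')+o(1)$, which is less than its guarantee $F_l$.

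*Step 2: Small WSPs do not upgrade early.* Let a small WSP $l$ upgrade at $u\le s_2$ from a state $A$ with $h$ holdouts. Let $v$ be the first date from $u$ on with $l\in M_v(A)$. We show that $v-u=o(1)$, by downward induction on $l$.

Suppose that $v>u$. Then $v\le s$ and $p_v(A\cup[l])\le\theta_l+O(\Delta)$. So from any state between $A$ and $A\cup[l]$, the myopic rule adds no WSP larger than $l$ before $v+c$. By Step 1 and the two induction hypotheses, no larger WSP upgrades by date $v$, whether $l$ upgrades at $u$ or waits until $v$.

Let $V$ be the payoff of $l$ from date $v$ on, under $\sigma$, in the state $A\cup[l]$. Waiting until $v$ gives $V+o(1)$. Upgrading at $u$ gives $V+o(1)$ plus the discounted margins under the myopic rule at dates $t\in(u,v)$.

If the state at such a date is $A\cup[l]$, the margin is at most $-c(v-t-\Delta)$. Otherwise some $j<l$ is a holdout, and the margin is at most $-c$, by Lemma 3.1 and the strict inequality (5). Optimality of upgrading at $u$ forces $v-u=o(1)$.

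*Step 3: The first upgrade is not late.* Let $u$ be the first upgrade date in a subgame that starts from $A$ by time $s_1$. Let $p^\sigma_t$ be the returns under $\sigma$ in that subgame.

Suppose that $u>s_2$. Let $j$ be a small WSP that upgrades last among the small WSPs, at date $T$. By Lemma 4.1(i), the return from $T$ on is at most $p_t^\sigma$, except on a bounded number of dates. After $s$ we have $p_t^\sigma-\theta_j\ge c$. So $j$ earns at most
$$\sum_{t>s_2}w_t(p^\sigma_t-\theta_j)+O(\Delta).$$
By upgrading at the first date from $s_1$ on, it would earn $\sum_{t\ge s_1}w_t(p_t^\sigma-\theta_j)+o(1)$, which is larger. Hence $u\le s_2$.

By Steps 1 and 2, the WSPs that upgrade at $u$ lie in $M_{u+o(1)}(A)$. By induction, every upgrade date is therefore within $o(1)$ of the larger of $u$ and the corresponding date under $\sigma$.

Let $j$ now be the smallest holdout of $A$, and let $v$ be its date under $\sigma$. We have $p_t^\sigma-\theta_j\ge c(t-v)$ for $v\le t\le s_2$. If $u>v$, upgrading at $v$ would thus gain $j$ at least $c(u-v)^2-o(1)$. So $u\le v+o(1)$, and the lemma follows. ∎

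**Upper bounds.** Let $k_0$ be the largest $k$ with $T_k^*=0$. For $k_0\le k<n-2$, fix $t_k\in(T_k^*,T_{k+1}^*)$, and put $t_{n-2}=s$. By Lemma B.1, every equilibrium path is in state $[k]$ at time $t_k$. The claims on $a$ and $b$ then follow from Lemma 4.1(ii).

Let $e_k$ be the largest absolute difference between the discounted sum of returns in an equilibrium and that under $\sigma$, over subgames that start from $[k]$ by time $t_k$. By Lemma 4.1(ii), $e_{n-2}=O(\Delta)$, and $e_{n-2}=0$ in an uncontested market.

Let $k_0<k\le n-2$, and consider a subgame that starts from $[k-1]$ by time $t_{k-1}$. By Lemma B.1, WSP $k$ upgrades first and alone, at a date $T=\tau_k+o(1)$. It could instead upgrade at $\tau_k$, and by the same lemma nobody else would move by then. Comparing the two choices gives
$$\sum_{\min(T,\tau_k)\le t<\max(T,\tau_k)}w_t\,\big|p_t([k])-\theta_k\big|\le2e_k.$$
The margin crosses zero at $\tau_k$ with slope bounded below. So $|T-\tau_k|\le C\sqrt{e_k}+\Delta$, and $T=\tau_k$ if $e_k=0$. Also $e_{k-1}\le e_k+C|T-\tau_k|$.

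Downward induction on $k$ gives the stated upper bounds. In an uncontested market it gives $T_k=\tau_k$ for all $k>k_0$, in all these subgames.

It remains to treat WSPs $2,\dots,k_0$ in an uncontested market. Suppose that the last of them to upgrade, $j$, does so at a date $T>0$. It earns $\sum_{t\ge T}w_t(p_t^*-\theta_j)$. If it upgrades at 0 instead, the larger WSPs still keep their dates, by Lemma B.1 and the previous paragraph. It then earns at least $\sum_{t\ge0}w_t(p_t^*-\theta_j)$, which is strictly more. So all these WSPs upgrade at 0.

**Lower bound.** Let the market be contested, and let $\alpha\in(0,1)$ be a small constant. For $k_0<k\le n-2$, let $d_k$ be $\alpha\Delta^{2^{-(n-1-k)}}$ rounded down to a multiple of $\Delta$. Put $d_a=\Delta$, and $d_k=0$ for the other WSPs. Consider the trigger profile for $T_k=\bar\tau_k+d_k$.

Let $t\le s$, and let $j$ be the smallest holdout of $A_t$. Then $p_t([j])\le\theta_j+o(1)$, so any larger WSP has a negative margin if it upgrades at $t$. If $j=a$, its own margin is also negative. If $j$ is small, the extra term in Proposition 4.1 is at most $C\Delta d_j\le Cd_j^2$.

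Returns are at least $p_t^*$ at every date, and $a$ prefers $r$ to $r-\Delta$. So only the WSPs $k_0<l\le n-2$ need checking. Such a WSP loses at most $Cd_l^2$ from its own delay, and gains at least $cd_{l+1}$ from the delay of $l+1$. Since $d_l^2\le2\alpha d_{l+1}$, no deviation is profitable when $\alpha$ is small. ∎

## Appendix C: Proofs of Theorem 5.1 and Corollary 5.1

By Lemma 5.1, Proposition 4.1 applies for large $n$. Take $\varepsilon<1/(2K)$ so small that $\tau_k$ is bounded away from zero for $k\ge(1-2\varepsilon)n$. This is possible by (R1). Below, $c$ and $C$ do not depend on $n$, $\varepsilon$ or the constant $\alpha$.

All dates up to $\tau_b$ are bounded, so $c\Delta\le w_t\le\Delta$ there. By (3), (4), (5) and (R1)–(R3), the following hold for $m\le k\le n-2$, $l>k$ and $t\le\tau_b$:
$$\begin{gathered}\bar\tau_{k+1}-\bar\tau_k\ge\frac cn,\qquad s-\tau_{n-2}\ge\frac cn,\qquad \theta_l-\theta_k\ge\frac{c(l-k)}n,\\ \frac cn\le p_t([k])-p_t([k+1])\le\frac Cn,\qquad p_t([k])-\theta_k\le C(t-\tau_k+\Delta)^+.\end{gathered}\tag{12}$$

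*Step 1: Delays for the WSPs above $m$.* Put $z=n\Delta$ and $H=\lceil\log_2\log(1/z)\rceil$. Then $1\le H=o(n)$ for large $n$. Define
$$\varphi_h=z^{2^{-h}}\quad(0\le h\le H),\qquad\varphi_h=1+h-H\quad(h>H).$$
Note that $1/e\le\varphi_H<1$. Call $n-1-k$ the *depth* of WSP $k$, and write $\varphi(k)=\varphi_{n-1-k}$.

For $m<k\le n-2$, let $d_k$ be $\alpha\varphi(k)/n$ rounded down to a multiple of $\Delta$, where $\alpha\in(0,1)$ is a small constant. Put $d_a=\Delta$ and $d_b=0$, and extend the given schedule by $T_k=\bar\tau_k+d_k$ for $k>m$.

Since $\sqrt z/z\to\infty$, we have $d_k\ge\max\{\Delta,\alpha\varphi(k)/(2n)\}$ for $m<k\le a$ and large $n$. Consecutive values of $\varphi$ differ by at most 2. So for small $\alpha$, the dates $T_{m+1},\dots,T_n$ increase and $T_{n-2}\le s$. We show that the trigger profile for $T$ is an equilibrium.

At a date $t>\tau_m$, (12) gives
$$p_t(A_t)-p_t^*\ge\frac cn\,\#\{k>m:\bar\tau_k\le t<T_k\}.\tag{13}$$

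*Step 2: Payoffs above $m$.* Let $m<l\le n-2$ have depth $h$. By (12), its own delay costs it at most $Cd_l^2\le C\alpha^2\varphi_h^2/n^2$. By (13), it gains at least $(c/n)\sum d_k$, summed over those $k$ with $\bar\tau_k\ge T_l$.

If $h\le H+1$, then $d_l\le2\alpha/n$, so the sum includes $k=l+1$. In this case $\varphi_{h-1}\ge\varphi_h^2/(4e)$.

If $h\ge H+2$, consider the WSPs of depths $H,\dots,H+\lfloor\varphi_h/2\rfloor-1$. They are at least $\varphi_h/2$ ranks above $l$, so they are included when $\alpha$ is small. Their values of $\varphi$ add up to at least $c\varphi_h^2$.

In both cases,
$$U_l(T)-U_l^*\ge(c\alpha-C\alpha^2)\,\varphi(l)^2/n^2.\tag{14}$$
Also $U_a(T)\ge U_a^*$ and $U_b(T)=U_b^*$.

*Step 3: Deviations at dates in $(\tau_m,s]$.* The state is $A_t=[j-1]$ for some $j$ with $t<T_j$. If $j=a$, every early upgrade has a negative margin.

Otherwise, a WSP $l\ge j$ that upgrades at $t$ has margin at most
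$$p_t([j])-\theta_l\le Cd_j-c(l-j)/n.$$
This is positive only if $l-j\le C\alpha\varphi(j)\le\varphi(j)/3$. In that case either $l=j$, or $\varphi(j)\ge3$ and $\varphi(l)\ge2\varphi(j)/3$. In particular, $l$ is small.

The extra term in Proposition 4.1 is therefore at most $C\Delta\alpha\varphi(l)/n\le C\alpha^2\varphi(l)^2/n^2$. Fix $\alpha$ so small that the right side of (14) exceeds this. Then no deviation after $\tau_m$ is profitable.

*Step 4: Deviations at dates up to $\tau_m$.* By (13), the delays above $m$ give each WSP $i\le m$ the reward
$$R=\sum_{t>\tau_m}w_t\big(p_t(A_t)-p_t^*\big)\ge\frac cn\sum_{k>m}d_k\ge c\alpha\varepsilon^2,$$
where we used $H=o(n)$. Let $2\delta$ be this lower bound. The difference between the two payoffs in (11) involves only dates up to $\tau_m$. Hence $U_i(T)\ge U_i^*-\delta+R\ge U_i^*+\delta$.

Every return up to $\tau_m$ is at most $Cn$, so the extra term in Proposition 4.1 is at most $Cn\Delta=o(1)$. Thus no $i\le m$ gains by deviating. By (14), neither does any $l>m$ of depth at least $\varepsilon n/2$.

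Let $l$ be one of the remaining WSPs, possibly $a$ or $b$, and suppose that it upgrades by $\tau_m$. Put $m'=m+\lfloor\varepsilon n/4\rfloor$. At dates in $(\tau_m,\tau_{m'})$, WSP $m'$ is a holdout under $\sigma$. By (7) and (12), the return is then below $\theta_{m'+1}\le\theta_l-c\varepsilon$. These dates span a time of at least $c\varepsilon$.

The proof of Proposition 4.1 bounded these margins by zero. Keeping them shows that $l$ earns at most $U_l^*+o(1)-c\varepsilon^2<U_l(T)$. This proves Theorem 5.1. ∎

**Proof of Corollary 5.1.** Let $t\le\tau_m$. Put $k=\max\{i:\tau_i\le t\}$ and $k'=\max\{i\le m:\tau_i\le t+h\}$. Then $A_t\subseteq[k']$. Since $k\ge qn$, we also have $p_t^*\le C$.

If $k'=k$, then $p_t(A_t)\ge p_t^*$. Otherwise,
$$p_t(A_t)\ge e^{-\gamma h}p_{\tau_{k'}}([k'])>e^{-\gamma h}\theta_{k+1},$$
while $p_t^*<\theta_{k+1}+C/n$ by Lemma 3.1. So $p_t(A_t)\ge p_t^*-Ch-C/n$ in both cases. Against the returns $p_t^*$, moving one's own date by at most $h$ costs at most $Ch$. Hence (11) holds for a small fixed $h$ and large $n$.

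The WSPs other than WSP 1 that are due at date 0 can all be delayed by nearly $h$. By (4), (5) and (R1), the dates $\tau_k$ just below $\tau_m$ are spaced between $c/n$ and $C/n$ apart. So a positive fraction of the WSPs have distinct dates in $[\tau_m-h,\tau_m]$, and these dates may be permuted freely. ∎

## Appendix D: Proof of Theorem 5.2

Let $t_1$ be the first date with $x_t>nL$, so that $x_{t_1}\le2nL$. Take $\varepsilon$ so small that $\theta_m\ge L'/2$. Then $t_1<\tau_m$, by (4).

From $t_1$ on, the myopic rule adds every WSP of size below $L$. So (7) holds from $t_1$ up to $s$, and the proofs of Proposition 4.1 and Theorem 5.1 cover all deviations from $T$ at dates $t\ge t_1$. We need new punishments only before $t_1$. Every state that arises in them has at least $qn/2$ members.

*WSPs above $m$.* If $l>m$ upgrades before $t_1$, the discounted average of all later returns is at most
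$$\frac2{qn}\Big(\frac{\rho}{\rho-\gamma}\,2nL+\mu n\Big)<\frac{L'}2\le\theta_l,$$
whatever happens next. Its payoff is then negative, whereas every path that we prescribe gives it at least $U_l^*>0$.

After such a deviation, or after simultaneous deviations, we continue with any equilibrium in behavior strategies. One exists: let all holdouts upgrade from $\tau_b$ on, and use backward induction with Nash's theorem.

*Adjustable rewards.* In Step 1 of Appendix C, reduce $d_{m+1}$ to zero one period at a time, then $d_{m+2}$, and so on up to $d_{n-2}$.

Steps 2 and 3 remain valid for each WSP whose delay is still positive, because the delays of larger WSPs are unchanged. A WSP whose delay is zero loses nothing, and it has a negative margin if it upgrades early after $\tau_m$.

By (12), the reward $R$ falls from at least $2\delta$ to $O(\Delta/n)$, in steps of size $O(\Delta/n)$.

*Gain from upgrading out of turn.* Let the myopic rule be followed from a state $A\subseteq[m]$, and let $l\le m$ upgrade before its turn. Its gain is (8) with $B=M_t(A)$, and the first term is negative.

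Suppose that the term at a date $u$ is positive. Then $M_u(B+l)$ has a smallest holdout $j<l$. By the first part of Lemma 3.1, the margin is at most $C/n$ and $\theta_j>\theta_l-C/n$. Hence $l-j=o(n)$.

We also have $p_u(B\cup[j-1])>\theta_l$. Adding $o(n)$ members and using (3) gives
$$\theta_l-o(1)\le p_u(B\cup[l])<\theta_l.$$
This return grows at a rate bounded below, so such dates span a time $o(1)$. The gain is thus at most some $\omega=o(1/n)$, uniformly. Enlarge $\omega$, keeping it $o(1/n)$, so that it exceeds both the smallest reward and the steps between rewards.

*Punishments.* For $1\le k\le n+1$, choose an attainable reward $R_k\in[2k\omega,(2k+1)\omega]$. In the punishment of level $k$, the myopic rule is followed up to $\tau_m$. The WSPs above $m$ then use the delays that give $R_k$. Deviations from it are treated as follows.

- A deviation at a date from $t_1$ to $s$ triggers $\sigma$. Up to $\tau_m$ this is unprofitable, because the path agrees with $\sigma$ and then gives everybody at least their payoff under $\sigma$. After $\tau_m$, Steps 2 and 3 apply.
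- Before $t_1$, a failure to upgrade leaves the level unchanged. The deviator loses a positive margin, and the paths merge at the next date.
- Before $t_1$, an upgrade out of turn by some $l\le m$ lowers the level by one. This costs the deviator at least $\omega$, and it can happen at most $n$ times.

So each punishment that can be reached is an equilibrium.

Finally, a deviation from $T$ by some $l\le m$ before $t_1$ starts the punishment of level $n+1$, whose reward is $o(1)$. If we use the first part of Lemma 3.1 in place of (7), parts (i) and (ii) of Lemma 3.2 hold up to an error $C/n$. The deviator therefore earns at most $U_l^*+o(1)$, while following $T$ gives it at least $U_l^*+\delta$. ∎

## References

[1] X. Wang and L. Duan, "Economic analysis of rollover and shared data plans," arXiv:1904.07970, 2019.

[2] Z. Wang, L. Gao, and J. Huang, "Exploring time flexibility in wireless data plans," arXiv:1808.10569, 2018.

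[3] Z. Wang, L. Gao, and J. Huang, "Duopoly competition for mobile data plans with time flexibility," arXiv:1903.10878, 2019.

[4] J. F. Reinganum, "Market structure and the diffusion of new technology," *Bell Journal of Economics*, vol. 12, pp. 618–624, 1981.

[5] D. Fudenberg and J. Tirole, "Preemption and rent equalization in the adoption of new technology," *Review of Economic Studies*, vol. 52, pp. 383–401, 1985.

[6] M. H. Riordan, "Regulation and preemptive technology adoption," *RAND Journal of Economics*, vol. 23, pp. 334–349, 1992.

[7] R. Argenziano and P. Schmidt-Dengler, "Inefficient entry order in preemption games," *Journal of Mathematical Economics*, vol. 48, pp. 445–460, 2012.

[8] R. Argenziano and P. Schmidt-Dengler, "Clustering in N-player preemption games," *Journal of the European Economic Association*, vol. 12, pp. 368–396, 2014.

[9] S. Christensen and F. Oliú, "Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping," arXiv:2612.01589, 2026.

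[10] J.-H. Steg, "On preemption in discrete and continuous time," *Dynamic Games and Applications*, vol. 8, pp. 918–938, 2018.

[11] J. W. Friedman, "A non-cooperative equilibrium for supergames," *Review of Economic Studies*, vol. 38, pp. 1–12, 1971.

[12] J.-P. Benoit and V. Krishna, "Finitely repeated games," *Econometrica*, vol. 53, pp. 905–922, 1985.

[13] J. R. Conlon, "Cooperation for pennies: A note on ε-equilibria," *Journal of Economic Theory*, vol. 70, pp. 489–500, 1996.
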